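\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Almost Every Conjunctive Boolean Network Needs
$n-\frac{1+\sqrt3}{2}\log_2 n+O(1)$ Control Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many of the $n$ state-variables of a random conjunctive Boolean network can be left without an input if the network is to be controllable. Let each dependency be present independently with probability $p\le 0.99$, and let the mean degree $d=np$ exceed a large absolute constant. We prove that with high probability the answer is $\frac{1+\sqrt3}{2}\log_{1/(1-p)}d+O(1/p)$; that every optimal solution combines many shift registers of length one with a few long ones; and that a deadline of $T\ge2$ steps replaces $\frac{1+\sqrt3}{2}$ by an explicit smaller constant, with error term $O(p^{-1}\ln\ln d)$.
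\end{abstract}

\section{Introduction}
Actuators are expensive, and so one would like to control a large network through as few of its nodes as possible. There are two basic questions about this minimum: how hard it is to compute, and how large it usually is. For linear dynamics both have been studied. Olshevsky~\cite{olsh} proved that the minimization is NP-hard. Liu, Slotine and Barab\'asi~\cite{lsb} found that in a random digraph the fraction of driver nodes needed for structural controllability decays exponentially with the mean degree.

We study the second question for a class of logical models of gene regulation. In a \emph{conjunctive Boolean network}~(CBN), a variable is switched on exactly when all of its regulators were on in the previous step~\cite{jarrah}:
\begin{equation}\label{eq:cbn}
X_v(t+1)=\prod_{u:\,\epsilon_{uv}=1}X_u(t),\qquad v\in V:=\{1,\dots,n\}.
\end{equation}
Here $X_v(t),\epsilon_{uv}\in\{0,1\}$, and an empty product equals one. The digraph $G$ with adjacency matrix $(\epsilon_{uv})$ is the \emph{dependency graph}. To \emph{control} a set $\I\subseteq V$ is to substitute $X_v(t+1)=U_v(t)$ for~\eqref{eq:cbn} at every $v\in\I$, where the $U_v$ are independent Boolean inputs. The resulting system is \emph{controllable} if every state can be steered to every state. Let $c$ be the least size of a set $\I$ that achieves this, and let $c_T$ be the least size if the steering must take at most $T$ steps.

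Weiss, Margaliot and Even~\cite{wme} characterized the admissible sets $\I$. They showed that a controllable system splits into nearly decoupled shift registers, and that computing $c$ is NP-hard. Gao, Chen and Ba\c{s}ar~\cite{gcb} gave an equivalent criterion and an explicit control law. The known bounds on the value of $c$ are extremal. Sun, Ching and Akutsu~\cite{sca} proved that $c\ge\frac{K-1}{2K-1}n$ when all in-degrees and out-degrees equal $K$. Some such networks nearly attain this bound, while others have $c=n$. Extremal bounds for other update rules appear in~\cite{sca,fwc}. Random networks have been used to study the observability of CBNs~\cite{wm} and the steering of Boolean networks to attractors~\cite{bd}, but the following problem does not seem to have been raised.

\begin{problem}\label{prob:main}
Let the $n^2$ entries $\epsilon_{uv}$ be independent, each equal to one with probability $p$. Determine the typical values of $c$ and $c_T$, and the lengths of the shift registers in an optimal solution.
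\end{problem}

For $p=1/2$ all CBNs on $n$ variables are equally likely. The choice $p=d/n$ models sparse networks.

\begin{example}
Let
\[
X_1(t+1)=X_2(t)X_3(t),\qquad X_2(t+1)=X_1(t),\qquad X_3(t+1)=X_2(t).
\]
Controlling $X_1$ turns the network into a single shift register, so $c=c_3=1$. With one input, at most $1+2+4<8$ states can be reached from a given state within two steps. Controlling $X_1$ and $X_3$ meets this deadline, so $c_2=2$.
\end{example}

Throughout, we write
\[
d:=np,\qquad \ell:=\log_{1/(1-p)}d,\qquad \gamma:=\frac{1+\sqrt3}{2}=1.366\ldots
\]
Our results hold with probability tending to one, provided that $p\le0.99$ and that $d$ exceeds a large absolute constant. They are:
\begin{enumerate}
\item the formula $c=n-\gamma\ell+O(1/p)$, which for $p=1/2$ is the statement in the title;
\item a description of all the optimal solutions: as $d\to\infty$, almost every register has length one, yet a fraction $2-\sqrt3$ of the uncontrolled variables lies in the few other registers;
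\item the formula $c_T=n-\gamma_{T-1}\ell+O(p^{-1}\ln\ln d)$ for all $T\ge2$, with explicit constants
$1,\frac87,\frac65,\frac{16}{13},\frac{7+\sqrt{65}}{12},\dots$ that tend to $\gamma$;
\item the same two formulas, for fixed $T$, when every variable has exactly $K$ random regulators and $K$ is a large constant.
\end{enumerate}

The closest earlier results come from the theory of random graphs. The uncontrolled nodes must induce an acyclic subgraph. Spencer and Subramanian~\cite{ss} showed that the largest such subgraph has $(2+o(1))\ell$ nodes when $d\to\infty$ and $p\le1/2$ (see~\cite{ds} for refinements). This yields $c\ge n-(2+o(1))\ell$, the best bound on Problem~\ref{prob:main} that we know of in the literature. Kalinowski, Kam\v{c}ev and Sudakov~\cite{kks} proved that the zero forcing number of an undirected random graph, a parameter related to the control of linear systems, is $n-(2+\sqrt2+o(1))\ell$ for $n^{-1/2}\ln^2n\le p\le2/3$. From them we borrow the device of grouping an ordered structure into blocks of size about $1/p$. We also use Frieze's idea~\cite{frieze} of amplifying a weak second moment bound by a concentration inequality, in the form applied to induced matchings in~\cite{cdks}. The feature specific to CBNs is that an uncontrolled node may relay a signal to another one. The value of $\gamma$ comes from the best proportion of such relays.

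Section~\ref{sec:prelim} restates the problem in graph-theoretic terms and collects the probabilistic tools. The results are proved in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists some open problems.

\section{Preliminaries}\label{sec:prelim}
Let $S\subseteq V$ and $v\in S$. A node $u\in V$ is a \emph{private in-neighbor} of $v$ if $v$ is the only out-neighbor of $u$ in $S$. We call $S$ \emph{free} if the induced subgraph $G[S]$ has no cycle (a self-loop counts as a cycle) and every node of $S$ has a private in-neighbor. In this language, the criterion of~\cite{wme} reads as follows.

\begin{theorem}[\cite{wme}]\label{thm:wme}
Controlling $\I$ yields a controllable system if and only if $V\setminus\I$ is free.
\end{theorem}

Constant update functions, which are excluded in~\cite{wme}, cause no difficulty: such a node must be controlled, and it belongs to no free set.

Given a free set $S$, choose a private in-neighbor $\pi(v)$ for each $v\in S$. Since $\pi$ is injective and $G[S]$ is acyclic, the arcs $\pi(v)\to v$ form disjoint paths that cover $S$. We call them \emph{registers}; they correspond to the controlled paths of~\cite{wme} that meet $S$. The first node of a register, its \emph{root}, lies outside $S$, and all its other nodes lie in $S$. The last node is its \emph{end}, and its \emph{length} is the number of its nodes in $S$.

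Draw an arrow from one register to another (or to itself) if the end of the first has an arc to a non-root node of the second. A closed chain of arrows would produce a cycle in $G[S]$. We may therefore number the registers so that
\begin{equation}\label{eq:order}
\text{for $i\le j$, the end of register $i$ has no arc to a non-root node of register $j$.}
\end{equation}

The \emph{height} of $S$ is the number of nodes in a longest path of $G[S]$. Let $f_h$ be the largest size of a free set of height at most $h$, and let $f:=f_\infty$. Thus $c=n-f$.

From now on $G$ is random as in Problem~\ref{prob:main}, with
\begin{equation}\label{eq:range}
d_0/n\le p=p(n)\le0.99,
\end{equation}
where $d_0$ is a sufficiently large absolute constant. Inequalities that hold for all large $d$ and $n$ are used without comment. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute and do not depend on $d_0$. An event holds \emph{with high probability}~(whp) if its probability tends to one as $n\to\infty$. Put $q:=1-p$, $\rho:=\ln(1/q)$ and $\delta:=1/(p\ln^3d)$. Then $\ell\to\infty$, and
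\[
p\le\rho\le5p,\qquad q\rho\le p,\qquad q^{-\ell}=d,\qquad \frac{\ln d}{5p}\le\ell\le\frac{\ln d}{p}.
\]

We use Talagrand's inequality in the following form~\cite[Thm.~7.7.1]{as}. Let $Y$ be a function of independent random variables that changes by at most one when a single variable is changed. Suppose that, for every integer $s$, whenever $Y\ge s$ there are at most $s$ variables whose values force $Y\ge s$. Then $\Pr(Y\le s-t)\Pr(Y\ge s)\le e^{-t^2/(4s)}$ for all integers $s\ge1$ and all $t>0$.

\begin{lemma}\label{lem:boost}
Let $1\le h\le\infty$, and let $s\le2\ell$ be a positive integer. If $\Pr(f_h\ge s)\ge e^{-\delta}$, then $\Pr(f_h<s-1/p)=o(1/\ln n)$, uniformly in $h$ and $s$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:boost}.}
If $1/p\le\ln^{3/2}n$, then $\Pr(f_h<s)\le\delta=O(\ln^{-3/2}n)$. Otherwise, view $f_h$ as a function of the $n$ columns of the adjacency matrix. Whether $S$ is free of height at most $h$ depends only on the columns indexed by $S$, and this property passes to subsets of $S$. Hence both hypotheses of Talagrand's inequality hold. With $t=1/p$ it gives
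\[
\Pr(f_h<s-1/p)\le\exp\Big(\delta-\frac1{8p\ln d}\Big)\le\exp\Big(-\frac1{16p\ln d}\Big)\le e^{-\sqrt{\ln n}/16},
\]
as required.~\IEEEQED

The hypothesis of Lemma~\ref{lem:boost} will be verified twice, in the following setting. We fix disjoint \emph{pools} of nodes. A \emph{placement} selects a subset of prescribed size from each pool, possibly with a linear order on it. It \emph{inspects} certain entries of the adjacency matrix, which form some disjoint square blocks together with further single entries. Each block is required either to be a permutation matrix, or to be a \emph{path matrix}, that is, the adjacency matrix of a path through all the nodes that index the block. The single entries are required to vanish. The placement is \emph{good} if all these requirements are met.

All placements will be good with the same probability $P_0>0$. For two placements, let $\Gamma:=\Pr(\text{both are good})/P_0^2$. By the Cauchy--Schwarz inequality,
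\begin{equation}\label{eq:cs}
\Pr(\text{some placement is good})\ge1/\E\Gamma,
\end{equation}
where the expectation is over two independent uniformly random placements. If a placement has $N$ nodes and occupies at most a fraction $\xi$ of each pool, then a union bound gives
\begin{equation}\label{eq:overlap}
\Pr(\text{the two placements share exactly $j$ nodes})\le\binom Nj\xi^j.
\end{equation}

\begin{lemma}\label{lem:corr}
Suppose that all blocks have order at least $m$, and that $e/(m\rho)\le\theta\le1$. If two placements inspect exactly $w$ common entries, and at least $\nu$ of these entries equal one whenever both placements are good, then $\Gamma\le q^{-w}\theta^\nu$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:corr}.}
Condition on values of the entries inspected by the first placement that make it good and leave it possible for the second to be good. Each revealed single entry of the second placement multiplies its probability of being good by $q^{-1}$. Consider one of its blocks, of order $m'$, in which $w'$ entries are revealed, $\nu'$ of them ones. The block has $m'!$ equally likely admissible values, and at most $(m'-\nu')!$ of them contain the revealed ones. So its probability is multiplied by at most
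\[
\frac{(m'-\nu')!}{m'!}\,p^{-\nu'}q^{\nu'-w'}\le q^{-w'}\Big(\frac{eq}{m'p}\Big)^{\nu'}\le q^{-w'}\theta^{\nu'}.
\]
Here we used $m'!/(m'-\nu')!\ge(m'!)^{\nu'/m'}\ge(m'/e)^{\nu'}$ and $q\rho\le p$. Multiplying these factors proves the claim.~\IEEEQED

\section{Main Results}\label{sec:main}
\subsection{The Minimal Number of Inputs}
Our first result determines $c$.

\begin{theorem}\label{thm:main}
If~\eqref{eq:range} holds, then whp $c=n-\gamma\ell+O(1/p)$.
\end{theorem}

The proof rests on two auxiliary results. The first bounds the size of a free set, and also restricts its shape.

\begin{proposition}\label{prop:first}
Whp the following holds for every free set of size $s\ge\ell$, every choice of $\pi$, and every numbering that satisfies~\eqref{eq:order}. If the registers have lengths $s_1,\dots,s_a$, then
\begin{equation}\label{eq:stab}
(s-\gamma\ell)\big(s+(\gamma-1)\ell\big)+\frac12(a-\ell)^2+\sum_{j=1}^aj(s_j-1)\le\frac{12s}{p}.
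\end{equation}
\end{proposition}

{\sl Proof of Prop.~\ref{prop:first}.}
A \emph{list} is an ordered family of $a$ disjoint sequences of distinct nodes, where the $j$th sequence has $s_j+1\ge2$ nodes. Let $S$ be the set of non-initial nodes, and let $s=|S|$. Split the indices $1,\dots,a$ into consecutive groups of size $g:=\lceil1/p\rceil$, the last group possibly being smaller. Call the list \emph{valid} if
\begin{itemize}
\item the only out-neighbor in $S$ of each non-final node is its successor, and
\item no final node has an arc to a node of $S$ whose sequence lies in a later group.
\end{itemize}
The first condition prescribes $s^2$ entries, $s$ of them ones. The second prescribes
\[
M:=\sum_jg\Big\lfloor\frac{j-1}{g}\Big\rfloor s_j\ \ge\ \sum_jjs_j-gs
\]
further zeros. So a list is valid with probability $p^sq^{s^2-s+M}$. Call it \emph{excessive} if $s\ge\ell$ and $s^2+M\ge\ell(s+a)+10s/\rho$.

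Give a list the weight $\prod_i1/a_i!$, where the $a_i$ are the sizes of the groups. Permuting the sequences within the groups preserves validity and the values of $s$, $a$ and $M$. Hence, if a valid excessive list exists, then the total weight of such lists is at least one.

We have $1/a_i!\le e^{1/p}p^{a_i}$, and there are at most $ap+1$ groups. For $s\ge\ell\ge1/p$, the weight is thus at most $e^{a+1/p}p^a\le e^{2s}p^a$. For given $s_1,\dots,s_a$, the expected weight of the valid excessive lists is therefore at most
\[
n^{s+a}\,e^{2s}p^a\,p^sq^{-s}\,q^{\ell(s+a)+10s/\rho}=q^{-s}e^{-8s}\le e^{-3s}.
\]
There are $2^{s-1}$ sequences $s_1,\dots,s_a$ with sum $s$, and $\sum_{s\ge\ell}2^se^{-3s}=o(1)$. So whp no valid list is excessive.

By~\eqref{eq:order}, the registers of a free set form a valid list. Since $g\le2/p$ and $\sum_jjs_j\ge a^2/2+\sum_jj(s_j-1)$, we obtain
\[
s^2+\frac{a^2}2+\sum_jj(s_j-1)\le\ell(s+a)+\frac{12s}p.
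\]
This is~\eqref{eq:stab}, because $\gamma(\gamma-1)=1/2$.~\IEEEQED

Inequality~\eqref{eq:stab} suggests how to build a large free set: use about $\ell$ registers, and let only the first of them be long. To show that this structure occurs, we must check that none of its parts is harder to find than the whole. This is the purpose of the next lemma. Let $\tau:=\gamma-1$.

\begin{lemma}\label{lem:bal}
Let $x,y\in[0,1]$, $z\in[0,\tau]$ and $u:=x+y+z$. Then
\[
\Phi(x,y,z):=u-(x+z)(y+z)-\frac{y^2}2\ \ge\ \frac1{24}\min\{u,\,2+\tau-u\}.
\]
\end{lemma}

{\sl Proof of Lemma~\ref{lem:bal}.}
The function $\Phi$ vanishes at $(0,0,0)$ and at $(1,1,\tau)$. At the other six corners of the box its values are $1$, $\frac12$, $\frac12$, $1-\tau^2$, $\frac12-\tau^2$ and $\tau-\tau^2$, all larger than $\frac15$. Also, $\Phi$ is concave in each variable separately. Hence $5\Phi(x,y,z)$ is at least the probability that three independent bits with means $x$, $y$ and $z/\tau$ are not all equal. The number $\bar u:=u/(2+\tau)$ lies between the smallest and the largest of these means, so this probability is at least $\bar u(1-\bar u)\ge\frac12\min\{\bar u,1-\bar u\}$. Finally, $10(2+\tau)<24$.~\IEEEQED

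{\sl Proof of Thm.~\ref{thm:main}.}
By Prop.~\ref{prop:first}, whp $f\le\gamma\ell+12/p$. For the lower bound, let
\[
\lambda:=\lfloor\ell-15/\rho\rfloor,\qquad\mu:=\lfloor\tau\lambda\rfloor,\qquad N:=2\lambda+\mu.
\]
Then $\lambda\ge\ell/2$, $\mu\ge\ell/6$ and $q^{-\lambda}\le de^{-15}$. Take three pools of $\lfloor n/3\rfloor$ nodes. A placement consists of sets $R,A,B$ of sizes $\lambda,\lambda,\mu$, one from each pool, and a linear order $\preceq$ on $A$. It is good if
\begin{itemize}
\item the block $R\times A$ is a permutation matrix, and the block $B\times B$ is a path matrix;
\item all entries in $R\times B$ and in $B\times A$ vanish; and
\item $\epsilon_{uv}=0$ for all $u,v\in A$ with $v\preceq u$.
\end{itemize}
In a good placement $G[A\cup B]$ is acyclic. Every node of $A$ has a private in-neighbor in $R$, and every node of the path, except the first, has its predecessor as a private in-neighbor. Deleting that first node from $A\cup B$ leaves a free set of size $\lambda+\mu-1=\gamma\ell-O(1/p)$. By~\eqref{eq:cs} and Lemma~\ref{lem:boost}, it suffices to prove that $\E\Gamma\le e^\delta$.

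Consider two placements that share $r$, $a$ and $b$ nodes in the three pools, and let $j:=r+a+b$. Let $\mathrm{inv}$ be the number of pairs of shared nodes in the second pool on which the two orders disagree. The number of commonly inspected entries is
\[
Q+\frac a2-\mathrm{inv},\qquad\text{where } Q:=(r+b)(a+b)+\frac{a^2}2.
\]
Lemma~\ref{lem:bal}, applied to $(r,a,b)/\lambda$, gives
\begin{equation}\label{eq:Q}
Q\le\lambda\Big(j-\frac1{24}\min\{j,N-j\}\Big).
\end{equation}
We use~\eqref{eq:overlap} with $\xi:=4(\ln d)/d$, and Lemma~\ref{lem:corr} with $\theta:=6e/\ln d$. Note that $q^{-a/2}\le10^j$.

\emph{Case 1: $j\le N/2$.} Taking $\nu=0$ gives $\Gamma\le(10d^{23/24})^j$. These pairs contribute to $\E\Gamma$ at most
\[
\sum_j\binom Nj\big(10\xi d^{23/24}\big)^j\le\exp\big(40Nd^{-1/24}\ln d\big)\le e^{\delta/2},
\]
since $N\le3(\ln d)/p$.

\emph{Case 2: $j>N/2$.} Let $i:=N-j$. If the first placement is good, then at least $r+a-\lambda$ arcs of its matching and at least $2b-\mu-1$ arcs of its path join shared nodes. We may therefore take $\nu=r+a+2b-\lambda-\mu-1$, and then
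\[
\nu+a=j-(\lambda-a)-(\mu-b)-1\ge j-i-1.
\]
Given the sets of the two placements, the two orders induce a uniformly random permutation of the $a$ shared nodes. By the standard generating function for inversions, the mean of $q^{\mathrm{inv}}$ is
\[
\prod_{k=1}^a\frac{1+q+\dots+q^{k-1}}k\le\frac1{a!\,p^a}\le\frac{e^\lambda}{(\lambda p)^a}\le e^\lambda\theta^a.
\]
Together with~\eqref{eq:Q}, this shows that the pairs with a given $j$ contribute at most
\[
\binom Nj\xi^j10^j(de^{-15})^{j-i/24}e^\lambda\theta^{j-i-1}
=\binom Nj\frac{e^\lambda}\theta\,\big(240e^{-14}\big)^j\,\big(\theta\,(de^{-15})^{1/24}\big)^{-i}.
\]
The last factor is at most one, $240e^{-14}<e^{-8}$, and $1/\theta\le d^{1/5}\le e^N$. So the sum over $j>N/2$ is at most $2^Ne^{2N}e^{-4N}\le e^{-N}\le d^{-1/5}\le\delta/2$.

Adding the two cases yields $\E\Gamma\le e^{\delta/2}+\delta/2\le e^\delta$.~\IEEEQED

\subsection{The Structure of the Optimal Solutions}
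By~\eqref{eq:stab}, registers of length one alone cover at most $\frac43\ell+O(1/p)$ uncontrolled nodes, and a design with $o(\ell)$ registers covers at most $(1+o(1))\ell$. The mixture used above beats both. The next result shows that such a mixture cannot be avoided.

\begin{theorem}\label{thm:struct}
Assume~\eqref{eq:range}, and let $\eta:=(\ln d)^{-1/2}$. Whp, for every maximum free set $S$ and every choice of $\pi$:
\begin{enumerate}
\item $(1+O(\eta))\ell$ registers have length one, and only $O(\eta\ell)$ registers are longer;
\item for every $t\ge1$, some family of at most $t/p$ registers contains at least $(\gamma-1-O(\eta+1/t))\ell$ nodes of $S$;
\item some register has length $\Omega(\ln d)$.
\end{enumerate}
\end{theorem}

{\sl Proof of Thm.~\ref{thm:struct}.}
Number the registers as in~\eqref{eq:order}, and let $\Delta:=\sum_jj(s_j-1)$. By Thm.~\ref{thm:main}, $s=\gamma\ell+O(1/p)$. Substituting this in~\eqref{eq:stab} gives
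\[
\tfrac12(a-\ell)^2+\Delta=O(\ell/p)=O(\eta^2\ell^2).
\]
So $a=(1+O(\eta))\ell$. If $m$ registers have length at least two, then $\Delta\ge m^2/2$, and the first claim follows. For the second, note that
\[
\sum_j(s_j-1)=s-a=(\gamma-1+O(\eta))\ell,\qquad\sum_{j>t/p}(s_j-1)\le\frac{p\Delta}t=O(\ell/t).
\]
When $t$ is a large constant, at most $t/p$ registers thus contain at least $\ell/4$ nodes of $S$. One of them has length at least $p\ell/(4t)=\Omega(\ln d)$.~\IEEEQED

For example, let $p=1/2$ and fix $\varepsilon>0$. Since $(\gamma-1)/\gamma=2-\sqrt3$, in every optimal solution for almost every CBN a bounded number of registers holds at least a fraction $2-\sqrt3-\varepsilon$ of the uncontrolled variables.

\subsection{Minimal Controllability with a Deadline}
Long registers take a long time to fill. We now compute how many additional inputs are needed to meet a deadline. The steering time turns out to be governed by the height, which can be much larger than the length of any register. The control law in the following proof is essentially that of~\cite{gcb}.

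\begin{lemma}\label{lem:time}
For every CBN and every $T\ge2$, $c_T=n-f_{T-1}$.
\end{lemma}

{\sl Proof of Lemma~\ref{lem:time}.}
By Thm.~\ref{thm:wme}, we need only consider free sets $S=V\setminus\I$. Suppose that $v_1\dots v_T$ is a path in $G[S]$, and let $v_0:=\pi(v_1)$. If the initial state is all zeros, then $X_{v_t}(t)=0$ for $t=0,\dots,T$. So the all-ones state is not reached by time $T$.

Suppose now that the height is at most $T-1$, and let $b\in\{0,1\}^n$ be the target. Regard each controlled node that is not a root as a register of length zero. For every register $v_0\dots v_r$, use its input to set $X_{v_0}(T-i)=b_{v_i}$ for $0\le i\le r$, and $X_{v_0}(T-i)=1$ for $r<i<T$. Unrolling~\eqref{eq:cbn} expresses $X_v(T)$ as a product of factors $X_u(T-i)$. There is one factor for each path with $i$ arcs that leads from a controlled node $u$ to $v$ and has all its other nodes in $S$; necessarily $i<T$. If $i$ exceeds the length of the register of $u$, then the factor is one. Otherwise the path must follow that register, and the factor is $b_v$. The latter case does occur, so $X_v(T)=b_v$.~\IEEEQED

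For integers $1\le k\le h$, let $L:=h-k$ and
\[
P_{h,k}(x):=2\big((k+1)(L+1)+2k\big)x^2-2\big((k+1)L+4k\big)x-kL.
\]
Define $\gamma_h$ as the largest of the roots of $P_{h,1},\dots,P_{h,h}$.

\begin{theorem}\label{thm:time}
If~\eqref{eq:range} holds, then whp, simultaneously for all $T\ge2$,
\[
c_T=n-\gamma_{T-1}\ell+O\Big(\frac{\ln\ln d}p\Big).
\]
Moreover, $\gamma-\gamma_h=\Theta(1/h)$.
\end{theorem}

\begin{example}
The first constants are:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|ccccccc}
T&2&3&4&5&6&7&\infty\\\hline
\gamma_{T-1}&1&\frac87&\frac65&\frac{16}{13}&\frac{7+\sqrt{65}}{12}&\frac{13+4\sqrt{14}}{22}&\frac{1+\sqrt3}2\\
\approx&1&1.143&1.2&1.231&1.255&1.271&1.366
\end{array}
\]
For $h\le4$ the best choice is $k=h$. It gives the root $4h/(3h+1)$ and corresponds to using only registers of length one. Longer registers first improve the constant when $T=6$.
\end{example}

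To prove Thm.~\ref{thm:time} we need a variational description of $\gamma_h$. For $z\in[0,\infty)^h$, write $\sigma_j:=z_1+\dots+z_j$ and $\sigma:=\sigma_h$. For $1\le k\le h$, define
\begin{align}
F_k(z)&:=\sigma-\sigma^2-\sum_jz_j^2+\sum_{j\le k}z_j(1-\sigma_{j-1})\nonumber\\
&\phantom{:}=\sigma-\sigma^2+\sigma_k-\frac{\sigma_k^2}2-\frac12\sum_{j\le k}z_j^2-\sum_{j>k}z_j^2.\label{eq:Fk}
\end{align}
Since the $\sigma_j$ are nondecreasing,
\begin{equation}\label{eq:F}
F(z):=\max_kF_k(z)=\sigma-\sigma^2-\sum_jz_j^2+\sum_jz_j\max\{1-\sigma_{j-1},0\}.
\end{equation}

\begin{lemma}\label{lem:opt}
If $F(z)\ge0$, then $\sigma\le\gamma_h$. There exist $k$ and $z$ such that $\sigma=\gamma_h$, $F_k(z)=0$, $\sigma_k\ge1$, and
\[
z_1=\dots=z_k=\alpha,\qquad z_{k+1}=\dots=z_h=\beta,\qquad\text{where }\alpha/2\le\beta\le\alpha.
\]
Furthermore, $1\le\gamma_h<\gamma$ and $\gamma-\gamma_h=\Theta(1/h)$.
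\end{lemma}

{\sl Proof of Lemma~\ref{lem:opt}.}
Fix $k$ and $\sigma\ge1$, and maximize $F_k$. By~\eqref{eq:Fk}, at a maximum the first $k$ coordinates have a common value $\alpha$, and the last $L$ have a common value $\beta$ (put $\beta:=\alpha$ if $L=0$). If $L>0$, it remains to maximize
\[
x-\frac{k+1}{2k}x^2-\frac{(\sigma-x)^2}L
\]
over $x=\sigma_k\in[0,\sigma]$. The stationary point $x=k(L+2\sigma)/((k+1)L+2k)$ lies in this interval, and stationarity means that
\begin{equation}\label{eq:stat}
2\beta=\alpha+\sigma_k-1.
\end{equation}
Substitution shows that the maximum of $F_k$ equals $-P_{h,k}(\sigma)/(2(k+1)L+4k)$. This formula is also correct for $L=0$. Since $P_{h,k}(1)=2-2k-kL\le0$, the larger root of $P_{h,k}$ is at least one. It follows that $\gamma_h\ge1$, that $F<0$ when $\sigma>\gamma_h$, and that the maximum of $F$ subject to $\sigma=\gamma_h$ is zero.

Take $z$ with $\sigma=\gamma_h$ and $F(z)=0$, and let $k$ be the least index with $\sigma_k\ge1$. By~\eqref{eq:F}, $F_k(z)=F(z)=0$. So $z$ maximizes $F_k$ subject to $\sigma=\gamma_h$, and it has the form found above. By the choice of $k$, $0\le\sigma_k-1<\alpha$. If $L>0$, then~\eqref{eq:stat} now yields $\alpha/2\le\beta\le\alpha$. Finally, the equation $F_k(z)=0$ can be written as
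\[
(\gamma-\gamma_h)(\gamma_h+\gamma-1)=\tfrac12(\sigma_k-1)^2+\tfrac12k\alpha^2+L\beta^2.
\]
Hence $\gamma_h<\gamma$. Thus $\alpha$ and $\beta$ are $\Theta(1/h)$, and so is the right-hand side.~\IEEEQED

{\sl Proof of Thm.~\ref{thm:time}.}
By Lemma~\ref{lem:time}, we must show that whp $f_h=\gamma_h\ell+O(p^{-1}\ln\ln d)$ for all $h\ge1$. It is enough to treat $h\le H:=\lfloor\ln d/\ln\ln d\rfloor$. Indeed, for $h>H$ we have $f_H\le f_h\le f$, the value of $f$ is given by Thm.~\ref{thm:main}, and both $\gamma_H\ell$ and $\gamma_h\ell$ are within $O(\ell/H)=O(p^{-1}\ln\ln d)$ of $\gamma\ell$.

\emph{Upper bound.} Let $\Lambda:=\ell+2(\ln\ln d)/\rho$. Consider a free set $S$ of size $s\ge\ell$ and height at most $h$. Let $R$ and $Z$ be the sets of roots and ends of its $a$ registers. The \emph{level} of $v\in S$ is the number of nodes in a longest path of $G[S]$ that terminates at $v$. The block $(R\cup(S\setminus Z))\times S$ is a permutation matrix. In addition, $\epsilon_{uv}=0$ for every pair $(u,v)\in Z\times S$ in which the level of $v$ does not exceed that of $u$. Let $W$ be the number of these pairs.

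For given $s$ and $a$, there are at most $\binom ns\binom na(2H)^s$ choices of $S$, $R$, $Z$ and the levels. Each choice has the above properties with probability $s!\,p^sq^{s^2-s+W}$. Note that $\binom nss!\,p^s\le d^s$ and $\binom na\le d^ae^{1/p}\le d^ae^s$. So the choices with $s^2+W\ge\Lambda(s+a)$ have total probability at most
\[
d^{s+a}(200eH)^s(d\ln^2d)^{-(s+a)}\le e^{-s}.
\]
Summing over $a\le s$ and $s\ge\ell$, we see that whp every such free set, for every $h\le H$, satisfies $s^2+W<\Lambda(s+a)$.

Let $m_j$ be the number of nodes of level $j$, and let $a_j\le m_j$ be the number of registers whose first non-root node has level $j$. Levels increase strictly along a register. Hence at least $m_i+\sum_{j>i}a_j$ registers have an end of level at least $i$, and
\[
W\ge\sum_im_i^2+\sum_ja_j(m_1+\dots+m_{j-1}).
\]
With $z_j:=m_j/\Lambda$, this gives
\[
0<\frac{\Lambda(s+a)-s^2-W}{\Lambda^2}\le\sigma-\sigma^2-\sum_jz_j^2+\sum_j\frac{a_j}\Lambda(1-\sigma_{j-1})\le F(z).
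\]
By Lemma~\ref{lem:opt}, $s\le\gamma_h\Lambda$.

\emph{Lower bound.} Now let $\lambda:=\ell-10(\ln\ln d)/\rho\ge\ell/2$, and take $k,\alpha,\beta$ from Lemma~\ref{lem:opt}. Split $r:=\lceil\lambda k\alpha\rceil$ into integers $m_1\le\dots\le m_k$ that differ by at most one. In the same way, split $\lceil\lambda L\beta\rceil$ into $m_{k+1}\ge\dots\ge m_h$. If $k<h$, then $m_k=\lceil\lambda\alpha\rceil\ge\lceil\lambda\beta\rceil=m_{k+1}$. Put $s:=\sum_jm_j$ and $N:=s+r$. We have
\[
\gamma_h\lambda\le s\le\gamma_h\lambda+2,\qquad r\ge\lambda,\qquad m_j\ge\frac\lambda{2h}-1.
\]

A placement consists of a set $R$ of size $r$ and of disjoint unions $S_j=B_j\cup Z_j$ of size $m_j$, for $1\le j\le h$. Here $|B_j|=m_{j+1}$ for $k\le j<h$, and $B_j$ is empty otherwise. Each nonempty set among $R$, the $B_j$ and the $Z_j$ is taken from its own pool of $\lfloor n/(2h)\rfloor$ nodes. Write $S:=\bigcup_jS_j$ and $B:=\bigcup_jB_j$. The placement is good if
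\begin{itemize}
\item the blocks $R\times(S_1\cup\dots\cup S_k)$ and $B_j\times S_{j+1}$, $k\le j<h$, are permutation matrices;
\item all other entries in $(R\cup B)\times S$ vanish; and
\item all entries in $Z_i\times S_j$ with $j\le i$ vanish.
\end{itemize}
In that case $S$ is free, and its height is at most $h$.

For a set $J$ of nodes of a placement, let $Q(J)$ be the number of inspected entries in $J\times J$. We claim that
\begin{equation}\label{eq:bal}
Q(J)\le(\lambda+O(1))\,|J|.
\end{equation}
First consider the whole placement. We have $|R\cup B|=s$. Also, $\sum_{i\ge j}|Z_i|$ equals $m_j+\dots+m_k$ for $j\le k$, and equals $m_j$ for $j>k$. Therefore
\[
Q(R\cup S)=s^2+\frac{r^2}2+\frac12\sum_{j\le k}m_j^2+\sum_{j>k}m_j^2.
\]
Since the parts are nearly equal, $\sum_{j\le k}m_j^2\le r^2/k+k$, and a similar bound holds for the last sum. Comparing with~\eqref{eq:Fk}, and using $F_k(z)=0$ and $h=O(\lambda)$, we get
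\[
Q(R\cup S)-\lambda N\le-\lambda^2F_k(z)+O(\lambda+h)=O(\lambda).
\]
Now let $J$ be arbitrary. If $|J\cap S|\le\lambda$, then~\eqref{eq:bal} holds because every inspected entry lies in a column indexed by $S$. Otherwise, add to $J$ the missing nodes of $R$ one at a time, and then the missing nodes of $S$. Each node of $R$ raises $Q$ by $|J\cap S|>\lambda$, and each node of $S$ raises it by at least $r\ge\lambda$. So $Q(J)-\lambda|J|\le Q(R\cup S)-\lambda N\le O(\lambda)$. Since $|J|>\lambda$, this proves~\eqref{eq:bal}.

Every block has order $m$ with $m\rho\ge\frac14\ln\ln d-5\ge e$, so Lemma~\ref{lem:corr} applies with $\theta=1$. Two placements whose set of shared nodes is $J$ thus have $\Gamma\le q^{-Q(J)}$. We may use~\eqref{eq:overlap} with $\xi:=8(\ln^2d)/d$, and $q^{-\lambda}=d/\ln^{10}d$. Hence
\[
\E\Gamma\le\sum_j\binom Nj\big(\xi q^{-\lambda-O(1)}\big)^j\le\exp\big(O(N/\ln^8d)\big)\le e^\delta.
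\]
By~\eqref{eq:cs} and Lemma~\ref{lem:boost}, $f_h\ge\gamma_h\lambda-1/p$ with probability $1-o(1/\ln n)$. A union bound over $h\le H\le\ln n$ finishes the proof.~\IEEEQED

\subsection{Networks with a Fixed In-Degree}
In Kauffman's model of a random gene network~\cite{kauffman}, all genes have the same number of regulators. Our formulas carry over to CBNs that are wired in this way.

\begin{corollary}\label{cor:K}
Fix a sufficiently large integer $K$ and an integer $T\ge2$. Let the nodes independently choose uniformly random $K$-element subsets of $V$ as their sets of in-neighbors. Then whp
\[
\frac cn=1-\frac{\gamma\ln K+O(1)}K,\qquad\frac{c_T}n=1-\frac{\gamma_{T-1}\ln K+O(\ln\ln K)}K.
\]
\end{corollary}

{\sl Proof of Corollary~\ref{cor:K}.}
We compare this model with the binomial model of Problem~\ref{prob:main} for $p=K/n$, where $\ell=(1+o(1))\,n(\ln K)/K$. In both, the in-neighborhoods are independent, and each is uniform given its size. Either model can therefore be converted into the other by drawing new in-degrees independently, and then adding or deleting uniformly random in-neighbors. Call a node \emph{atypical} if its two in-degrees differ by more than $K^{2/3}$. By Chernoff's bound and the law of large numbers, whp at most $n/K$ nodes are atypical.

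Let $h\in\{T-1,\infty\}$. Before the conversion, fix a free set $S$ of height at most $h$ and size $\min\{f_h,\lfloor2\ell\rfloor\}$, together with a map $\pi$. Call a typical node $v\in S$ \emph{spoiled} if it loses the in-neighbor $\pi(v)$ or gains an in-neighbor in $S\cup\pi(S)$. Given the old graph and the new in-degrees, these events are independent, and each has probability $O(K^{-1/3}\ln K)$. The conditional expectation of the number of spoiled nodes is less than $n/(2K)$, so whp there are at most $n/K$ of them.

The typical unspoiled nodes of $S$ form a free set of height at most $h$ in the new graph. Thus whp
\[
f_h(\text{new})\ge\min\{f_h(\text{old}),\lfloor2\ell\rfloor\}-2n/K.
\]
Apply this in both directions. Since $\gamma<2$, Thms.~\ref{thm:main} and~\ref{thm:time} give the result.~\IEEEQED

\section{Conclusions}\label{sec:concl}
Although the minimal number of inputs of a CBN is NP-hard to compute, it is highly predictable for random networks of large mean degree with $p\le0.99$. Such a network must be controlled at all but $\frac{1+\sqrt3}2\ell+O(1/p)$ of its nodes. The controlled fraction therefore tends to one as the mean degree grows, whereas the fraction of driver nodes in the linear case tends to zero. The optimum requires shift registers of very different lengths, and a deadline of $T$ steps lowers the constant by $\Theta(1/T)$.

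We made no attempt to optimize $d_0$, and our results say nothing about small in-degrees such as $K=2$ or $K=3$. It would be interesting to know whether $c/n$ converges in these cases, and to what limit. For $p=1/2$, we do not know whether $c$ is concentrated on two consecutive values. Finally, our proofs show that large free sets exist but do not find them. Is there a polynomial-time algorithm that whp finds a free set of size $(1+\varepsilon)\ell$, for some fixed $\varepsilon>0$ and all large $d$?

\end{document}
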